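# ALIGNMENT OF GAUSSIAN CURVES UNDER RANDOM-WALK TIME WARPING: THE EXACT RISK AT HIGH NOISE

Claude

*Autonomous unpublished manuscript*

Two records of one curve can be aligned even when they are too noisy for the curve itself to be estimated. We determine how well. The curve is a stationary Gaussian process whose covariance has compact support and integral $\kappa>0$. The shift function has i.i.d. increments, with variance $v$ and a bounded density on a compact subinterval of $(0,\infty)$. The records are sampled at unit spacing, with Gaussian errors of standard deviations $\sigma_1,\sigma_2\to\infty$. Put $\rho=\kappa/(\sigma_1\sigma_2)$. At times much farther than $\rho^{-4}$ from both ends, the Bayes mean squared error for the shift is asymptotic to $4\zeta(3)v^2\rho^{-4}$, however long the records are. The posterior distribution has the same limit as in the classical change-point problem. When the model parameters are known, a two-stage version of time warping comes arbitrarily close to this risk. For records with length of order $\rho^{-4}$, the log-likelihood ratio against independence converges in law to a solution of the KPZ equation.

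*Key words and phrases.* Curve registration, dynamic time warping, Bayes risk, change point, directed polymer.

**1. Introduction.** Repeated recordings of one phenomenon rarely run on the same clock. A phrase is spoken faster or slower, and two sediment cores accumulate the same history at different rates. Dynamic time warping [Sakoe and Chiba (1978)] matches two such records by minimizing a cost over monotone paths.

Wang and Gasser (1997) turned this algorithm into a statistical method. They asked which cost function recovers the true shift function, and how accurate the result is for noisy data. Their answer rests on consistent kernel estimates of the curves and their derivatives. Later theory also works with curves that are observed exactly or can be estimated consistently [Wang and Gasser (1999), Tang and Müller (2008), Chakraborty and Panaretos (2021)]. For rigid shifts there is a theory at low signal-to-noise ratio [Perry, Weed, Bandeira, Rigollet and Singer (2019)].

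We take up the two questions of Wang and Gasser for long records in which every individual feature is lost in noise and the shift keeps changing. Consider their nonlinear shift model for two curves,

$$
\begin{aligned}
x_i&=s(u(i))+\sigma_1\varepsilon_i, && 1\le i\le n,\\
y_j&=s(j)+\sigma_2\varepsilon_j', && -b\le j\le Mn+b.
\end{aligned}\tag{1}
$$

CONDITIONS. (i) The curve $s$ is a centered stationary Gaussian process. Its covariance function $K$ is continuous and vanishes outside $(-b,b)$, and $\kappa=\int K>0$.

(ii) The shift function has $u(0)=0$. Its increments $u(i)-u(i-1)$ are i.i.d., with a bounded density supported in $[\delta,M]$, where $\delta>0$. Their mean is $\mu$ and their variance is $v$.

(iii) The errors are i.i.d. standard normal. The curve, the shift function and the errors are independent.

The curve may be infinitely differentiable. We keep $K$ and the law of the increments fixed and let $\sigma_1,\sigma_2\to\infty$. Put

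$$
\rho=\frac{\kappa}{\sigma_1\sigma_2},\qquad \ell=\frac{v}{\rho^{2}},\qquad N=\Big\lfloor \frac{v}{\rho^{4}}\Big\rfloor ,\tag{2}
$$

so that $\ell^2\sim vN$ and $\ell/N\sim\rho^2$. Our main result is that, when $i/N\to\infty$ and $(n-i)/N\to\infty$,

$$
\inf_{\hat u}E\big(\hat u(i)-u(i)\big)^2\sim 4\zeta(3)\,\ell^2 .\tag{3}
$$

Here $\zeta$ is the Riemann zeta function, the infimum is over all estimators, and the expectation is over $s$, $u$ and the errors. We also find the limit of the whole posterior distribution, and a warping method whose risk is arbitrarily close to (3).

The closest earlier work concerns directed polymers. Hwa and Lässig (1996) argued that sequence alignment belongs to the Kardar–Parisi–Zhang (KPZ) class. One obstacle to a proof is that the $n^2$ local costs come from only about $n$ independent variables [Drasdo, Hwa and Lässig (2000)]. For a random walk hidden in a lattice of *independent* observations, Arias-Castro, Candès, Helgason and Zeitouni (2008) proved that the detection threshold has order $n^{-1/4}$. Kim and Lamacraft (2024) studied the tracking of such a walk, by simulation and by nonrigorous arguments involving the KPZ equation. Alberts, Khanin and Quastel (2014a) obtained the continuum limit of polymers with weak independent disorder.

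Three further steps lead to (3). We show that, in a window with length of order $N$, sums of the products $x_iy_j$ are asymptotically sufficient and behave like a Brownian path hidden in planar white noise. We find the equilibrium of the posterior in this limit model. Finally, we localize the true path uniformly in $n$.

Section 2 describes the warping method. The limit model is solved in Section 3. Section 4 states the results for model (1), and all proofs are in the Appendix.

**2. Time warping with a correlation cost.** Write

$$U(i)=(u(i)-\mu i)/\ell,$$

and set unobserved $y_j$ equal to zero. The method uses the values of $\mu$, $v$, $\kappa$, $\sigma_1\sigma_2$, $\delta$ and $M$.

2.1. *A coarse alignment.* Fix a large integer $h$, and put $L=h^4N$ and $w=h^3\ell$. For $0\le k<\lfloor n/L\rfloor$, block $k$ consists of the times $kL<i\le(k+1)L$. For an integer $d$, define

$$
S(k,d)=\frac1{\kappa L}\sum_{i\in\text{block }k}\ \sum_{j:\,|j-\mu i-dw|\le 2w}x_iy_j .
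$$

By dynamic programming, choose integers $d_0=0,d_1,d_2,\ldots$ to minimize

$$
-\sum_kS(k,d_k)+\frac1{10}\sum_k|d_k-d_{k-1}|
\quad\text{subject to}\quad
\frac\delta2\le\mu+\frac{(d_k-d_{k-1})w}{L}\le 2M. \tag{4}
$$

This is a penalized correlation cost, like that of Roberts, Lawrence, Eisen and Hoirch (1987), on a coarse grid. We estimate $U(i)$ by the integer $\tilde U(i)=h^3d_k$ for $i$ in block $k$. After the last block we keep the last value. If $n<L$, we put $\tilde U=0$.

2.2. *Refining the alignment.* The second stage averages over paths instead of choosing the best one, as in posterior decoding [Durbin, Eddy, Krogh and Mitchison (1998)] and soft time warping [Cuturi and Blondel (2017)].

Fix positive integers $T,p,R$. To estimate $u(i)$, put $i_0=i-TN$ and $i_1=i+TN$. For a dyadic square $C$, let

$$
\hat Y(C)=\frac1{\kappa N}\sum\Big\{x_my_j:\ \Big(\frac{m-i_0}{N},\frac{j-\mu m}{\ell}\Big)\in C\Big\}.\tag{5}
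$$

For a continuous path $B$, let $\tau_C(B)$ be the time its graph spends in $C$. Given integers $a$ and $c$, assign to $B$ the cost

$$
4^p\sum_C\big[\tfrac12\tau_C(B)^2-\tau_C(B)\hat Y(C)\big],\tag{6}
$$

where $C$ runs over the dyadic squares of side $2^{-p}$ in $(0,2T]\times(a-p,a+p]$. Reweight the Brownian bridge from $(0,a)$ to $(2T,c)$ by $\exp(-\text{cost})$, and let $\Pi_p(a,c;\hat Y)$ be the resulting law of $B_T$. The weight is a product over time slices, so this law is given by a forward and a backward recursion.

Put $\hat\pi=\Pi_p(\tilde U(i_0),\tilde U(i_1);\hat Y)$ and

$$
\hat u(i)=\mu i+\ell\int [z]_R\,\hat\pi(dz),\tag{7}
$$

where $[z]_R$ is the point of $[\tilde U(i)-R,\tilde U(i)+R]$ nearest to $z$. For $i=n$ we use the time interval $(0,T]$, and Brownian motion from $a$ replaces the bridge.

**3. Alignment in the limit model.** Let $\xi$ be white noise on the plane, and let $B$ be an independent Brownian motion or bridge. In the limit model one observes

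$$
Y(C)=\xi(C)+\tau_C(B)\tag{8}
$$

for all dyadic squares $C$ in the time interval considered.

For a bounded functional $F$ of $B$ and times $t_1<\cdots<t_k$, let $f_k(t,z)$ be the density of $E[F;B_{t_1}\in dz_1,\ldots,B_{t_k}\in dz_k]$. Define $Z(F)=\sum_{k\ge0}\int f_k\,d\xi^{\otimes k}$, with the integrals taken over ordered times. Then

$$
EZ(F)^2=\sum_k\|f_k\|_2^2<\infty,\qquad E[F\,G(Y)]=E[Z(F)\,G(\xi)]\tag{9}
$$

for bounded $G$. To check the second identity, take $G(Y)=e^{\mathrm iY(\psi)}$ for a dyadic step function $\psi$. Both sides then equal $e^{-\|\psi\|_2^2/2}E[F\exp(\mathrm i\int\psi(t,B_t)\,dt)]$. This description of the polymer by a random shift of the noise is used by Quastel, Ramírez and Virág (2022).

Let $g_t$ be the $N(0,t)$ density. For the bridge from $(r,a)$ to $(t,z)$, put $\mathcal Z(r,a;t,z)=g_{t-r}(z-a)Z(1)$. This is the fundamental solution of the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_z^2\mathcal Z+\mathcal Z\xi$. We use three known facts.

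(F1) The field $\mathcal Z$ has a continuous, strictly positive version. It has the translation, reflection and shear symmetries of the heat kernel in law. Also $E\mathcal Z(0,0;1,z)^3\le Cg_1(z)^3$. See Alberts, Khanin and Quastel (2014b) and Alberts, Janjigian, Rassoul-Agha and Seppäläinen (2022).

(F2) If $a_1<a_2$ and $z_1<z_2$, then $\det[\mathcal Z(0,a_k;T,z_l)]$ is nonnegative and has mean $\det[g_T(z_l-a_k)]$ [O'Connell and Warren (2016)].

(F3) Let $W$ be a two-sided Brownian motion independent of $\xi$, and put

$$\mathcal H^\beta(t,z)=\log\int e^{W(a)+\beta a}\mathcal Z(0,a;t,z)\,da .$$

On $0\le t\le T$, the field $\mathcal H^\beta(T,0)-\mathcal H^\beta(T-t,z)$ has the law of $\mathcal H^{-\beta}(t,z)$.

For (F3), recall that Bertini and Giacomin (1997) obtain $\mathcal H^0$ as a scaling limit. The approximating field is the height function of weakly asymmetric exclusion in equilibrium at density $1/2$, minus a multiple of $t$. Reversing time in that process exchanges the two jump rates. So does exchanging particles and holes, which changes the sign of the height. Doing both gives the case $\beta=0$. The general case follows from stationarity of increments in $z$, because $\mathcal H^\beta$ has the law of $\mathcal H^0(t,z+\beta t)+\beta z+\beta^2t/2$.

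By (9), the law of $Y$ is absolutely continuous with respect to that of $\xi$, so $\mathcal Z$ can be evaluated at $Y$. If $B$ is Brownian motion on $[0,T]$ with initial law $\nu$, the posterior density of $B_T$ is

$$
q_\nu(z)\propto\int\mathcal Z(0,a;T,z)\,\nu(da).
$$

We write $q_a$ when $\nu$ is the point mass at $a$. For the bridge from $(0,a)$ to $(2T,c)$, the posterior law $\Pi(a,c;Y)$ of $B_T$ has density proportional to

$$\mathcal Z(0,a;T,z)\,\mathcal Z(T,z;2T,c).$$

Finally, define random probability densities

$$
\nu_\theta(z)\propto\exp\big(\sqrt\theta\,W(z)-\theta|z|/2\big),\qquad\theta=1,2.\tag{10}
$$

THEOREM 3.1. *In model* (8), *let $B$ be Brownian motion from $0$, and let $\nu_1$ be independent of $(B,Y)$.*

(a) *For every $T>0$, the density $q_{\nu_1}(B_T+\cdot)$ has the same law as $\nu_1$.*

(b) *For every real $a$, as $T\to\infty$, $\|q_a-q_{\nu_1}\|_1+\|q_a-q_{\nu_1}\|_2\to0$ in probability.*

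Thus the posterior, seen from the true position, has an explicit equilibrium. It reaches this equilibrium even if it is started at the wrong point.

**4. Asymptotics for noisy curves.** Conditions (i)–(iii) are assumed throughout this section. The coarse alignment already has an error of the right order.

LEMMA 4.1. *If $h$ is large enough, there are $c,C>0$ such that, for all sufficiently large $\sigma_1,\sigma_2$, all $1\le i\le n$ and all $r>0$,*

$$P\big(|\tilde U(i)-U(i)|\ge r\big)\le Ce^{-cr}.$$

Fix such an $h$. Let $\pi$ be the posterior law of $U(i)$ given the data, and let $\bar u(i)=E[u(i)\mid x,y]$.

THEOREM 4.1. *Let $\sigma_1,\sigma_2\to\infty$, and let $i$ and $n$ vary so that $i/N\to\infty$. Suppose either that $(n-i)/N\to\infty$, in which case put $\theta=2$, or that $i=n$, in which case put $\theta=1$.*

(a) *The random measure $\pi(U(i)+\cdot)$ converges in law to $\nu_\theta$, for the weak topology.*

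(b) *The error $(\bar u(i)-u(i))/\ell$ converges in law, and with all moments, to $\int z\,\nu_\theta(z)\,dz$. The smallest mean squared error of any estimator of $u(i)$ is*

$$
E\big(\bar u(i)-u(i)\big)^2\sim\frac{16\zeta(3)}{\theta^2}\,\ell^2=\frac{16\zeta(3)}{\theta^2}\,\frac{v^2\sigma_1^4\sigma_2^4}{\kappa^4}.
$$

(c) *For every $\epsilon>0$ there are $T,p,R$ such that the estimator* (7) *satisfies*

$$\limsup\ \ell^{-2}E\big(\hat u(i)-u(i)\big)^2\le16\zeta(3)\theta^{-2}+\epsilon .$$

The next result concerns the length at which a common pattern becomes detectable.

THEOREM 4.2. *Let $\Lambda$ be the likelihood ratio of the law of $(x,y)$ to the product of its two marginals. If $\sigma_1,\sigma_2\to\infty$ and $n/N\to T\in(0,\infty)$, then under the product law*

$$\log\Lambda\Rightarrow\log\int\mathcal Z(0,0;T,z)\,dz .$$

*The limit has the law of the Hopf–Cole solution of the KPZ equation at $(T,0)$ with zero initial condition.*

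REMARKS. (a) The limits depend on the curve only through $\kappa$, that is, through its spectral density at frequency zero. In the regime of Wang and Gasser, precision is governed by derivatives of the curves, and derivatives belong in the cost. Here the sharpness of the peaks has no first-order effect, and a correlation cost suffices.

(b) Even if $u$ were known, the conditional variance of $s(t)$ given the data would tend to $K(0)$. So no smoother recovers the curve. Nevertheless the alignment error stays of order $\ell$, while ignoring the data gives an error of order $\sqrt{vi}\gg\ell$.

(c) The density $\nu_1$ is the limiting posterior for the location of a jump in Gaussian white noise [Ibragimov and Has'minskii (1981)]. Rubin and Song (1995) proved that

$$E\Big(\int z\,\nu_1(z)\,dz\Big)^2=16\zeta(3).\tag{11}$$

The same law appears here although model (1) contains no jump. The past and the future each contribute one independent factor of this form. Aligning afterwards therefore has one quarter of the mean squared error of aligning in real time.

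(d) The risk is an average over shift functions, not a worst case. We do not treat more than two curves, or $\kappa=0$. Nor do we prove the prediction of Hwa and Lässig, which concerns minimizing paths at a fixed noise level.

## APPENDIX

**Proofs.** The constants $c$ and $C$ may change from line to line. They never depend on $n$, $i$, $\sigma_1$ or $\sigma_2$.

A.1. *Proof of Theorem* 3.1. Put $H(z)=W(z)-|z|/2$ and $H_T(z)=\log\int e^{H(a)}\mathcal Z(0,a;T,z)\,da$. In this proof $E$ refers to pure white noise and $W$. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for model (8) with $B_0\sim\nu$.

PROOF OF (a). Let $\Phi(f)$ be a bounded continuous function of finitely many differences $f(z_l)-f(0)$. By (9), it suffices to show that

$$
\int E\big[\mathcal Z(0,0;T,z)\,\Phi(H_T(z+\cdot))\big]\,dz=E\Phi(H).\tag{12}
$$

Let $\mathcal H_t=\mathcal H^{-1/2}(t,\cdot)$. We compute in two ways the limit, as $\alpha\to-\infty$, of

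$$I(\alpha)=E\big[e^{\mathcal H_T(0)-\mathcal H_0(\alpha)}\Phi(\mathcal H_T)\big].$$

First,

$$
I(\alpha)=\int E\big[e^{\mathcal H_0(a)-\mathcal H_0(\alpha)}\mathcal Z(0,a;T,0)\,\Phi(\mathcal H_T)\big]\,da .
$$

The range $a<\alpha$ contributes at most $\|\Phi\|_\infty\int_{a<\alpha}e^{\alpha-a}g_T(a)\,da$, which tends to zero. For $a>\alpha$, the exponential is the Cameron–Martin density that changes the drift of $\mathcal H_0$ on $[\alpha,a]$ from $-1/2$ to $1/2$. Under the new measure the initial function is, up to a constant, a copy of $H(\cdot-a)+(\alpha-\cdot)_+$.

This function decreases to $H(\cdot-a)$. The corresponding solutions of the heat equation have finite means, so they converge almost surely at each point. The integrand is bounded by $\|\Phi\|_\infty g_T(a)$. Dominated convergence and a translation by $-a$ show that $I(\alpha)$ tends to the left side of (12).

Second, put $\mathcal H'_t=\mathcal H_T(0)-\mathcal H_{T-t}$. Then $I(\alpha)=E[e^{\mathcal H'_T(\alpha)}\Phi(-\mathcal H'_0)]$. By (F3), $\mathcal H'$ has the law of $\mathcal H^{1/2}$. Averaging over its driving noise gives

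$$
I(\alpha)=\int g_T(\alpha-a)\,E\big[e^{\mathcal H_0(0)-\mathcal H_0(a)}\Phi(\mathcal H_0)\big]\,da .
$$

The inner expectation is bounded by $\|\Phi\|_\infty\max(1,e^a)$. By Cameron–Martin, it equals $E\Phi(H)$ once $a$ lies to the left of $0$ and of all the $z_l$. Hence $I(\alpha)\to E\Phi(H)$, which proves (12).

PROOF OF (b). Let $Z_a=\int\mathcal Z(0,a;T,z)\,dz$ and $Z_\nu=\int Z_a\,\nu(da)$. Suppressing the time arguments, we have

$$
Z_aZ_{a'}\big(q_a(z)-q_{a'}(z)\big)=\int\big[\mathcal Z(a,z)\mathcal Z(a',z')-\mathcal Z(a',z)\mathcal Z(a,z')\big]\,dz' .
$$

The integral over $z_1<z_2$ of the mean in (F2) is the probability that two Brownian motions do not meet by time $T$. Therefore

$$E\big[Z_aZ_{a'}\|q_a-q_{a'}\|_1\big]\le2\min\big(1,|a-a'|/\sqrt T\big).$$

Now $q_\nu=Z_\nu^{-1}\int Z_{a'}q_{a'}\,\nu(da')$, and $\mathbb P_\nu(Z_\nu\le\epsilon)=E[Z_\nu;Z_\nu\le\epsilon]\le\epsilon$. It follows that

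$$
\mathbb E_\nu\|q_{B_0}-q_\nu\|_1\le2\epsilon+\frac2\epsilon\iint\min\Big(1,\frac{|a-a'|}{\sqrt T}\Big)\nu(da)\,\nu(da').\tag{13}
$$

So the left side tends to zero for every $\nu$.

The laws of $Y$ on the whole half-plane $t\ge0$ under $\mathbb P_a$ and $\mathbb P_0$ are equivalent. Indeed, the pair consisting of $B_1$ and $Y$ up to time 1 has the positive density $\mathcal Z(0,a;1,\cdot)$. Given this pair, the law of the rest does not depend on $a$.

Apply (13) to the uniform law $\nu$ on $\{0,a\}$. Then $\|q_0-q_\nu\|_1\to0$ in $\mathbb P_0$-probability and $\|q_a-q_\nu\|_1\to0$ in $\mathbb P_a$-probability. By equivalence, $\|q_a-q_0\|_1\to0$ in $\mathbb P_0$-probability.

Next put $D(\nu,a)=\mathbb E_a\|q_a-q_\nu\|_1$. This is unchanged when $\nu$ and $a$ are translated together. Weighting by $e^{H(a)}$ turns $\nu_1$ into a copy of $\nu_1(\cdot-a)$, and $\nu_1(a)=e^{H(a)}\nu_1(0)$. Hence

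$$
E\int D(\nu_1,a)\,\nu_1(a)\,da=\int E\big[D(\nu_1,0)\,\nu_1(-a)\big]\,da=ED(\nu_1,0).
$$

The left side tends to zero by (13) and bounded convergence. This proves the assertion in $L^1$.

For $T\ge1$, condition in addition on $B_{T-1}$. Jensen's inequality and (F1) give

$$\mathbb E_a\|q_a\|_3\le E\|\mathcal Z(0,0;1,\cdot)\|_3<\infty .$$

By equivalence, $\|q_a\|_3$ is tight under $\mathbb P_0$. So is $\|q_{\nu_1}\|_3$, by (a). The inequality $\|f\|_2\le\|f\|_1^{1/4}\|f\|_3^{3/4}$ completes the proof. □

A.2. *Proof of Lemma* 4.1. We start with two observations that are also needed later.

By (i) and (ii), the matrices $K(u(m)-u(m'))$, $K(j-j')$ and $K(u(m)-j)$ have uniformly bounded absolute row and column sums. Given $u$, the vector $(x/\sigma_1,y/\sigma_2)$ is therefore Gaussian with covariance $I+o(1)$ in operator norm, uniformly in $u$ and $n$.

For a matrix $Q$, let $\Delta_Q$ be $(x/\sigma_1)^TQ(y/\sigma_2)$ minus its conditional mean. Diagonalization writes $\Delta_Q$ as a weighted sum of independent centered $\chi_1^2$ variables. Its variance is $(1+o(1))\|Q\|_F^2$, and its weights are at most $\|Q\|_{\rm op}$ in absolute value. Bernstein's inequality gives

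$$
P(\Delta_Q\ge t\mid u)\le\exp\big\{-c\min\big(t^2/\|Q\|_F^2,\ t/\|Q\|_{\rm op}\big)\big\}.\tag{14}
$$

Next, the function $\bar K(z)=\sum_jK(z-j)$ has period 1 and average $\kappa$. The walk $u(m)$ modulo 1 has steps with a density, so it converges geometrically to the uniform law. Hence, uniformly in $z$,

$$
E\Big(\frac1m\sum_{l=1}^m\bar K(z+u(l))-\kappa\Big)^2\le\frac Cm .\tag{15}
$$

Now put $c_k=\lfloor U(kL)/h^3\rfloor$. Call block $k$ *regular* if $|U(m)-U(kL)|\le h^3/2$ throughout it and the average of $\bar K(u(m))$ over it is at least $0.9\kappa$. In a regular block,

$$E[S(k,c_k)\mid u]\ge0.9,\qquad E[S(k,d)\mid u]=0\quad\text{if }|d-c_k|>4.$$

In every block $|E[S(k,d)\mid u]|\le C_0$, with $C_0$ independent of $h$. Define

$$\eta_k=(1+2C_0)1\{k\text{ is not regular}\}+\tfrac15\big(|c_{k+1}-c_k|-1\big)_+ .$$

This vanishes on regular blocks. By Hoeffding's maximal inequality, $U$ moves by $th^3$ within $2L$ steps with probability at most $2e^{-ct^2h^2}$. Together with (15), this gives

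$$E\big[e^{\eta_k}\mid u(m),\,m\le kL\big]\le e^{0.1}\tag{16}$$

if first $h$ and then $\sigma_1,\sigma_2$ are large.

Fix $k^*$ and $r>0$. Suppose that the minimizer of (4) has $|d_{k^*}-c_{k^*}|\ge r+4$. Let $I=[k_1,k_2]$ be the maximal interval around $k^*$ on which $|d_k-c_k|>4$. Then $k_1\ge1$. Let $V(d)$ be the sum of $|d_k-d_{k-1}|$ over $k_1\le k\le k_2+1$, omitting the last term if $k_2$ is the last block. Define $V(c)$ in the same way, and put

$$X=|I|+V(d)+V(c).$$

Then $X\ge r$.

Replacing $d$ by $c$ on $I$ gives an admissible path, because $L/w\to\infty$. By minimality,

$$\sum_{k\in I}\big[S(k,d_k)-S(k,c_k)\big]\ge\tfrac1{10}\big(V(d)-V(c)-8\big).$$

For a fixed path $d$, let $\Delta(I,d)$ be the left side minus its conditional mean given $u$. Put $\eta_I=\sum_{k=k_1-1}^{k_2}\eta_k$. We have $V(c)\le|I|+1+\sum_{k=k_1-1}^{k_2}(|c_{k+1}-c_k|-1)_+$. The bounds on the means therefore give

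$$\Delta(I,d)\ge X/10+0.6|I|-1-\eta_I .$$

So either $\eta_I\ge r/20+0.6|I|-1$ or $\Delta(I,d)\ge X/20$. By (16), the first event occurs for some $I\ni k^*$ with probability at most $C\sum_m me^{-m/2-r/20}$.

For the second event, fix $u$ and $X$. There are at most $9X^28^X$ choices of $I$ and of the values of $d$ on $I$. For each choice $\Delta(I,d)=\Delta_Q$, where $Q$ has at most $|I|L$ nonzero rows and entries bounded by $1/(\rho L)$.

Each row has $O(w)$ nonzero entries. So does each column, since the slope constraint lets a given $j$ occur in only boundedly many blocks. Thus

$$\|Q\|_F^2\le CX/h,\qquad\|Q\|_{\rm op}\le C\rho/h,$$

with $C$ independent of $h$. By (14), the second event has probability at most $\sum_{X\ge r}9X^28^Xe^{-chX}$. This is at most $Ce^{-r}$ for large $h$.

Hence $|d_{k^*}-c_{k^*}|$ has an exponential tail. Hoeffding's inequality controls the movement of $U$ from the start of the block to time $i$, and also covers the case $n<L$. □

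A.3. *Convergence in a window.* We consider a window of times $i_0<m\le i_1$ with $(i_1-i_0)/N\to S$, in three cases.

- Case I: $i_0=i-TN$, $i_1=i+TN$ and $i_0/N\to\infty$. Here $S=2T$.
- Case II: $i_0=n-TN$, $i_1=i=n$ and $i_0/N\to\infty$. Here $S=T$.
- Case III: $i_0=0$, $i_1=i=n$ and $n/N\to T$. Here $S=T$.

Translate the space coordinate, also in (5), by the integer $\lfloor U(i_0)\rfloor$. Let $B^\rho_t=U(i_0+\lfloor tN\rfloor)-\lfloor U(i_0)\rfloor$, stopped at $i_1$. It converges in law to a Brownian motion $B$. In Case III, $B_0=0$. In Cases I and II, $B_0$ is uniform on $[0,1)$, by the local limit theorem for densities.

Let $P^{\rm ind}$ be the law obtained by setting the cross-covariance of $x$ and $y$, given $u$, equal to zero. Under it the data have the product law of Theorem 4.2.

LEMMA A.1. *Under $P$, $(B^\rho,\hat Y)\Rightarrow(B,Y)$. Under $P^{\rm ind}$, $(B^\rho,\hat Y)\Rightarrow(B,\xi)$. Convergence of the fields refers to finitely many squares at a time.*

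PROOF. For a dyadic step function $\psi$, the statistic $\hat Y(\psi)$ is a bilinear form as in A.2. The entries of $Q$ are the values of $\psi$ divided by $\rho N$. Each row and column has $O(\ell)$ nonzero entries, and unobserved $y_j$ affect only $O(\ell)$ rows. By (2), $\|Q\|_F^2\to\|\psi\|_2^2$ and $\|Q\|_{\rm op}=O(\rho)$. So under both laws $\Delta_Q$ is asymptotically $N(0,\|\psi\|_2^2)$ given $u$, uniformly in $u$.

The conditional mean is zero under $P^{\rm ind}$. Under $P$ it is

$$\frac1{\kappa N}\sum_m\psi(t_m,B^\rho_{t_m})\,\bar K(u(m)),\qquad t_m=\frac{m-i_0}N,$$

apart from the times at which the path is within $b/\ell$ of a discontinuity of $\psi$. These form a vanishing fraction. Apply (15) on the intervals of a fine partition of $[0,S]$. Together with Donsker's theorem, this shows that the mean converges, jointly with $B^\rho$, to $\int\psi(t,B_t)\,dt$. □

The next lemma shows that $\hat Y$ loses no information. Let $\mathcal E=(B_0,B_S)$ in Case I, and $\mathcal E=B_0$ otherwise. Define $\mathcal E^\rho$ in the same way. Write $\Pi(\mathcal E;Y)$ for the law of $B_T$ given $\mathcal E$ and $Y$.

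LEMMA A.2. *On an enlarged probability space there is a $\sigma$-field $\mathcal F$, determining $x$, $y$ and $u(i_0)$, such that the conditional law $\pi^*$ of $B^\rho_T$ given $\mathcal F$ satisfies*

$$(\mathcal E^\rho,\hat Y,\pi^*,B^\rho_T)\Rightarrow(\mathcal E,Y,\Pi(\mathcal E;Y),B_T).$$

PROOF. *Step* 1: *making each record white.* The law of $x$ alone depends on $u$. We remove this dependence by revealing a few increments of $u$.

Put $\omega_l^2=\sigma_l^2-\sigma_l$ for $l=1,2$. Given $u$, write $x=x^\circ+x^*$ and $y=y^\circ+y^*$, where $(x^\circ,y^\circ)$, $x^*$ and $y^*$ are independent centered Gaussian vectors with

$$
\begin{gathered}
\operatorname{Cov}x^\circ=\omega_1^2I,\qquad\operatorname{Cov}y^\circ=\omega_2^2I,\qquad\operatorname{Cov}(x^\circ_m,y^\circ_j)=K(u(m)-j),\\
\operatorname{Cov}x^*=\sigma_1I+\big(K(u(m)-u(m'))\big),\qquad\operatorname{Cov}y^*=\sigma_2I+\big(K(j-j')\big).
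\end{gathered}
$$

This is possible for large $\sigma_1,\sigma_2$. Under $P^{\rm ind}$ we use the same construction with zero cross-covariance.

Let $r_0=\lceil b/\delta\rceil$. Write $x^*$ as a sum of independent Gaussian vectors, one for each pair $m<m'\le m+r_0$, plus independent noise with a fixed diagonal covariance. The vector for a pair is supported on these two coordinates. It has variances $\sigma_1/(2r_0)$ and covariance $K(u(m')-u(m))$. Its correlation is therefore bounded in absolute value by some $\varrho=O(1/\sigma_1)$.

A standardized bivariate normal density with such a correlation is at least $1-\varrho$ times the $N(0,(1-\varrho)I)$ density. So the vector can be generated by tossing an independent coin. With probability $1-\varrho$ it is drawn from a law that does not involve $u$. Otherwise it is drawn from a law that depends on $u(m')-u(m)$, and we *reveal* all increments of $u$ between $m$ and $m'$.

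Let $\mathcal G$ be generated by the coins, the revealed increments, $x^*$, $y^*$ and the values $u(m)$ for $m\le i_0$. In Case I, add the values $u(m)$ for $m\ge i_1$. Put $\mathcal F=\mathcal G\vee\sigma(x^\circ,y^\circ)$. Given $\mathcal G$, the hidden increments in the window are i.i.d. with their original law, conditioned on their sum in Case I.

The indicators of revealed increments are $r_0$-dependent and have means $O(1/\sigma_1)$. By the inequalities of Hoeffding and Kolmogorov, there is an event $\Omega\in\mathcal G$ with $P(\Omega)\to1$ on which two properties hold uniformly in the window:

- In every stretch of at least $N^{1/4}$ steps, the revealed fraction is $o(1)$.
- All partial sums of the centered revealed increments are $o(\ell)$.

*Step* 2: *the likelihood.* Let $A_u=(K(u(m)-j))$, with $m$ restricted to the window. Let $L_u$ be the likelihood ratio of $P$ to $P^{\rm ind}$, given $u$, for $y^\circ$ and the $x_m^\circ$ in the window. For bounded continuous $\phi$, put

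$$Z^\rho(\phi)=E^{\rm ind}[\phi(B^\rho_T)L_u\mid\mathcal F],\qquad\pi^\circ(\phi)=Z^\rho(\phi)/Z^\rho(1).$$

Then $\pi^\circ$ is the posterior that ignores the $x^\circ_m$ outside the window.

Set the cross-covariance equal to zero in the $2r_0$ rows on each side of the window. This changes the joint law by $O(\rho)$ in total variation. In the changed model the remaining outside rows involve other coordinates of $y^\circ$ than the inside rows do, and these outside rows are $\mathcal G$-measurable. The posterior given $\mathcal F$ is then exactly $\pi^\circ$. Hence $E\|\pi^*-\pi^\circ\|_{\rm TV}\to0$, and it suffices to treat $\pi^\circ$.

For two fixed shift functions $u,u'$, put $\Gamma=A_uA_{u'}^T$ and $\gamma=(\omega_1\omega_2)^{-2}$. Note that $\gamma\sim\ell/(\kappa^2N)=O(N^{-1/2})$. A Gaussian integral gives

$$E^{\rm ind}[L_uL_{u'}]=\det(I-\gamma\Gamma)^{-1}=\exp\sum_{k\ge1}\frac{\gamma^k}k\operatorname{tr}\Gamma^k .$$

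Let $\mathcal O$ be the set of $m$ in the window with $|u(m)-u'(m)|<2b$. The entry $\Gamma_{mm'}$ vanishes unless $|u(m)-u'(m')|<2b$. Consider a cycle that contributes to $\operatorname{tr}\Gamma^k$. Let $m$ be its largest index, and let $m^-$ and $m^+$ precede and follow it. By monotonicity,

$$u(m)<u'(m^+)+2b\le u'(m)+2b,\qquad u'(m)<u(m^-)+2b\le u(m)+2b.$$

So every contributing cycle meets $\mathcal O$. Since $\Gamma$ has bounded absolute row sums, $|\operatorname{tr}\Gamma^k|\le kC^k|\mathcal O|$. With $J(z,z')=\sum_jK(z-j)K(z'-j)$, we obtain

$$
E^{\rm ind}[L_uL_{u'}]=\exp\Big\{\gamma\sum_mJ(u(m),u'(m))+O(\gamma^2|\mathcal O|)\Big\}.\tag{17}
$$

*Step* 3: *the second moment.* Write $Z(\phi)$ for $Z(\phi(B_T))$, formed from the law of $B$ given $\mathcal E$. Let $f_k$ be its kernels. We claim that, along any sequence of outcomes in $\Omega$ for which $\mathcal E^\rho$ converges,

$$
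E^{\rm ind}[Z^\rho(\phi)^2\mid\mathcal G]\to\sum_k\|f_k\|_2^2 .\tag{18}
$$

We also claim that the left side is uniformly bounded on $\Omega$ while $\mathcal E^\rho$ stays in a compact set.

Let $u,u'$ be conditionally independent copies given $\mathcal G$. The left side of (18) is the conditional mean of (17) multiplied by $\phi\phi'$, where $\phi$ and $\phi'$ are the values of $\phi(B^\rho_T)$ for the two copies.

Times $m_1\le\cdots\le m_k$ cut the window into gaps of lengths $e_0,\ldots,e_k$. Put $\beta(m)=1$ for $m<N^{1/4}$ and $\beta(m)=Cm^{-1/2}$ otherwise. Then

$$
P(m_1,\ldots,m_k\in\mathcal O\mid\mathcal G)\le C(k+1)\prod_{l\ne l^*}\beta(e_l),\tag{19}
$$

where $l^*$ is the longest gap in Case I and the last gap otherwise.

In Cases II and III, this holds because a sum of $m$ increments has density at most $Cm^{-1/2}$. In Case I it is trivial if all gaps are shorter than $N^{1/4}$. Otherwise, run each path forward from $i_0$ and backward from $i_1$ up to the longest gap. By the local limit theorem, the increments used have density at most $C\sqrt{k+1}$ relative to unconditioned ones. The same argument then applies.

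Sum (19), using that the gaps total at most $2SN$. For every $\lambda>0$,

$$
\begin{aligned}
\frac{E[|\mathcal O|^k\mid\mathcal G]}{k!}&\le C(k+1)^2e^{2\lambda S}\Big(\sum_{m\ge0}\beta(m)e^{-\lambda m/N}\Big)^k\\
&\le C(k+1)^2e^{2\lambda S}\big(C\sqrt{N/\lambda}+2N^{1/4}\big)^k .
\end{aligned}
$$

Since $\lambda$ is arbitrary, every exponential moment of $\gamma|\mathcal O|$ stays bounded. This proves the uniform bound. It also allows us to drop the error term in (17) and to pass to the limit term by term in the exponential series.

In the term of order $k$, discard the tuples in which a time is within $\epsilon N$ of another one, or of $i_0$, $i$ or $i_1$. The sum of $\beta$ over an interval of length $2\epsilon N$ is $O(\sqrt{\epsilon N}+N^{1/4})$. By (19), the discarded tuples contribute $O(\sqrt\epsilon)+o(1)$.

For the remaining tuples, apply the local limit theorem to the hidden increments in each gap. The density of $E[\phi;B^\rho_{t_1}\in dz_1,\ldots,B^\rho_{t_k}\in dz_k\mid\mathcal G]$ approaches $f_k(t,\cdot)$ uniformly and in $L^1$, hence in $L^2$.

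The function $J$ is bounded, vanishes for $|z-z'|\ge2b$ and is invariant under joint integer translations. Also $\int_0^1\!\int J(z,z')\,dz'\,dz=\kappa^2$. So the kernels $\ell J(\ell z+a,\ell z'+a)$ define uniformly bounded operators on $L^2$, which converge weakly to $\kappa^2I$, uniformly in $a$. Consequently,

$$
E\Big[\phi\phi'\prod_{l=1}^kJ(u(m_l),u'(m_l))\,\Big|\,\mathcal G\Big]=\Big(\frac{\kappa^2}\ell\Big)^k\Big(\int f_k(t,z)^2\,dz+o(1)\Big).
$$

Multiply by $\gamma^k$ and sum over the ordered times. Since $\gamma\kappa^2/\ell\sim1/N$, this is a Riemann sum. Letting $\epsilon\to0$ gives $\|f_k\|_2^2$, and (18) follows.

*Step* 4: *conclusion.* Let $\chi$ be a continuous cutoff with compact support. Put

$$V^\rho=1_\Omega\,\chi(\mathcal E^\rho)Z^\rho(\phi),\qquad V=\chi(\mathcal E)Z(\phi).$$

Step 3 gives $E^{\rm ind}(V^\rho)^2\to EV^2$. Let $G$ be a bounded continuous function of the end points and of the field on finitely many squares. By Lemma A.1 and (9),

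$$
E^{\rm ind}\big[V^\rho G(\mathcal E^\rho,\hat Y)\big]=E\big[1_\Omega\,\chi(\mathcal E^\rho)\phi(B^\rho_T)G(\mathcal E^\rho,\hat Y)\big]\to E\big[V\,G(\mathcal E,\xi)\big].
$$

Lemma A.1 also gives $E^{\rm ind}G(\mathcal E^\rho,\hat Y)^2\to EG(\mathcal E,\xi)^2$. Hence

$$
E^{\rm ind}\big(V^\rho-G(\mathcal E^\rho,\hat Y)\big)^2\to E\big(V-G(\mathcal E,\xi)\big)^2 .\tag{20}
$$

Such functions $G$ are dense in $L^2$, so the right side can be made arbitrarily small. Removing the cutoff, we find that under $P^{\rm ind}$

$$\big(\mathcal E^\rho,\hat Y,Z^\rho(1),Z^\rho(\phi_1),\ldots,Z^\rho(\phi_k)\big)\Rightarrow\big(\mathcal E,\xi,Z(1),Z(\phi_1),\ldots,Z(\phi_k)\big)$$

for all bounded continuous $\phi_1,\ldots,\phi_k$.

The limit $Z(1)$ is positive and has mean one. Le Cam's third lemma and (9) now give $(\mathcal E^\rho,\hat Y,\pi^\circ)\Rightarrow(\mathcal E,Y,\Pi(\mathcal E;Y))$ under $P$. The conditional law of $B^\rho_T$ given this triple is $\pi^\circ$, so the convergence holds jointly with $B^\rho_T$. □

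A.4. *Proof of Theorem* 4.1. We give the proof for $\theta=2$, using Case I. For $\theta=1$, use Case II and omit the right end point and the right factor throughout.

Let $\mathbf d$ be the bounded Lipschitz distance between probability measures. It is convex, translation invariant and bounded by 2. The construction in Section 2.2 commutes with integer translations, so the change of coordinates in A.3 does not affect any distance below. Since $\hat\pi$ is a function of the data and $\pi=E[\pi^*\mid x,y]$ in the original coordinates,

$$
E\,\mathbf d(\pi,\hat\pi)\le E\,\mathbf d(\pi^*,\hat\pi),\qquad E\,\mathbf d(\pi,\pi^*)\le2E\,\mathbf d(\pi^*,\hat\pi).\tag{21}
$$

By Lemmas 4.1 and A.2, for every $r>0$,

$$
\limsup E\,\mathbf d(\pi^*,\hat\pi)\le Ce^{-cr}+E\max_{a,a'}\mathbf d\big(\Pi(B_0,B_{2T};Y),\Pi_p(a,a';Y)\big).\tag{22}
$$

The maximum is over integers with $|a-B_0|\le r$ and $|a'-B_{2T}|\le r$. The constants $c,C$ do not depend on $T$ or $p$.

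In the limit model, (6) is the negative log-likelihood of the finitely many observations it uses. So $\Pi_p(a,a';Y)$ is a posterior for the bridge from $a$ to $a'$. By martingale convergence it tends to $\Pi(a,a';Y)$ as $p\to\infty$, almost surely in that bridge model. By (9) and positivity, this convergence also holds almost surely for white noise, and hence for the present $Y$.

Next let $T\to\infty$. The density of $\Pi(a,a';Y)$, centered at $B_T$, is the normalized product of the densities

$$q^-_a(z)\propto\mathcal Z(0,a;T,B_T+z),\qquad q^+_{a'}(z)\propto\mathcal Z(T,B_T+z;2T,a').$$

Translate each half of the window so that its outer end point is at the origin, and reverse time in the second half. This gives two independent copies of the model in Theorem 3.1. The fractional parts of $B_0$ and of $B_{2T}$ are each uniform and independent of these copies.

Theorem 3.1 therefore provides independent copies $\nu^-$ and $\nu^+$ of $\nu_1$, depending on $T$, such that

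$$\max_a\|q^-_a-\nu^-\|_2+\max_{a'}\|q^+_{a'}-\nu^+\|_2\to0\quad\text{in probability}.$$

Here the maxima include the true end points as well as the integers in (22). By the Cauchy–Schwarz inequality, all the products $q^-_aq^+_{a'}$ approach $\nu^-\nu^+$ in $L^1$. The integral of $\nu^-\nu^+$ is positive, and its law does not depend on $T$. After normalization, $\nu^-\nu^+$ has the law of $\nu_2$.

It follows that $\Pi(B_0,B_{2T};Y)$, centered at $B_T$, converges in law to $\nu_2$. Since $r$ in (22) is arbitrary, it also follows that

$$
\lim_{T\to\infty}\ \limsup_{p\to\infty}\ \limsup_{\sigma_1,\sigma_2\to\infty}E\,\mathbf d(\pi^*,\hat\pi)=0.\tag{23}
$$

PROOF OF (a). For fixed $T$, Lemma A.2 shows that $\pi^*$, centered at the truth, converges to $\Pi(B_0,B_{2T};Y)$ centered at $B_T$. The latter tends to $\nu_2$ as $T\to\infty$. By (21) and (23), we may replace $\pi^*$ by $\pi$.

PROOF OF (b). Let $U'$ be drawn from $\pi$, independently of $u$ given the data. Then $U'-\tilde U(i)$ has the law of $U(i)-\tilde U(i)$. By Lemma 4.1, $E\int|z-U(i)|^k\,\pi(dz)$ is bounded for every $k$. So (a) implies that the mean of the centered posterior converges in law and with all moments.

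The posterior mean minimizes the mean squared error. By Brownian scaling, $\nu_\theta(z)$ has the law of $\theta\nu_1(\theta z)$. The constant now follows from (11).

PROOF OF (c). The function $[z]_R-\tilde U(i)$ is bounded by $R$ and has Lipschitz constant 1. Together with Lemma 4.1, this gives

$$\ell^{-2}E\big(\hat u(i)-\bar u(i)\big)^2\le4R^2E\,\mathbf d(\pi,\hat\pi)+Ce^{-cR}.$$

The left side is the normalized excess risk of $\hat u(i)$ over $\bar u(i)$. Choose $R$ large, and then choose $T$ and $p$ by (21) and (23). □

A.5. *Proof of Theorem* 4.2. Use Case III. The window is the whole record, so

$$\Lambda=E^{\rm ind}[Z^\rho(1)\mid x,y].$$

No cutoff $\chi$ is needed, and $E^{\rm ind}[Z^\rho(1);\Omega^c]=P(\Omega^c)\to0$. Since $G(\hat Y)$ is a function of the data, (20) and Jensen's inequality give

$$\limsup E^{\rm ind}\big|\Lambda-G(\hat Y)\big|\le\big\{E\big(Z(1)-G(\xi)\big)^2\big\}^{1/2}.$$

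The right side can be made arbitrarily small, and $G(\hat Y)\Rightarrow G(\xi)$ by Lemma A.1. Hence

$$\Lambda\Rightarrow Z(1)=\int\mathcal Z(0,0;T,z)\,dz>0.$$

By time reflection of the noise, this limit has the law of $\int\mathcal Z(0,a;T,0)\,da$. That is the solution of the stochastic heat equation at $(T,0)$ with initial value 1. □
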